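# Probability Smoothing Is Exactly Optimal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Probability Smoothing (PS), the elementary model of the PAQ compressors, is usually treated as a cheap approximation to optimal tracking. We ask whether there is a problem that it solves exactly, and we find two. First, PS is the Bayes mixture for a source whose distribution follows a Markov chain of Pitman–Yor type that is not influenced by the letters. Among regular drifts this chain is unique, and it exists if and only if PS never weights an older letter above a newer one. Second, under the same condition, the PS code length of every sequence *equals* the minimum, over Piecewise Stationary Sources, of the competitor's code length plus an explicit price for its transitions. Hence PS is the unique minimax model for that price. The results hold for every finite alphabet and every sequence length.

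## 1 Introduction

**Background.** A statistical compressor predicts each letter before coding it, and many compressors do so by PS. After each letter, all probabilities are multiplied by a smoothing rate $\alpha$. The freed mass goes to the letter just seen, except for a share $\varepsilon$ that is spread over the other letters.

Mattern [9] compares this rule with a Piecewise Stationary Source (PWS). For sequences of length $T$ over a fixed alphabet he proves redundancy $O(\mathcal C\sqrt{T\log T})$, where $\mathcal C$ is one plus the sum of the $L_1$ distances between consecutive distributions of the PWS. In his experiments on highly non-stationary data, PS beats several variants of the Krichevsky–Trofimov (KT) estimator and comes close to Partition Tree Weighting.

KT and Partition Tree Weighting are Bayes mixtures, so their priors tell us which data they are built for. PS is given only as an update rule, and an upper bound does not reveal what it is built for. This suggests a question:

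> *For which source, and for which measure of competitor complexity, is PS exactly the best model?*

Two trivial answers must be excluded. Any model is optimal for the source that samples from the model's own predictions. Any model is also minimax if deterministic competitors are priced by the model's own code length. We therefore ask for a source whose distribution is a Markov chain that ignores the letters. We also ask for a price that is, like $\mathcal C$, a sum over consecutive pairs of distributions.

**Previous Work.** The code length analyses of PS in [8, 9] give inequalities. Zhang et al. [19] determine the minimax regret in terms of $L_1$ path length up to logarithmic factors, using a different algorithm. For squared loss, Moroshko and Crammer [10] minimize over drifting competitors by dynamic programming with a quadratic price. Our code length identity is a logarithmic-loss relative of that computation.

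On the Bayesian side, Muth [11] showed that exponential smoothing is the optimal linear forecast for a random walk in noise. Bather [2] and Runggaldier and Spizzichino [15] study when a Markov parameter admits a finite-dimensional filter. For counts and letters there are two established approaches.

- The discount models of Smith [17] and Harvey and Fernandes [7] produce exponential smoothing, but their state transition depends on the past observations. Ahn et al. [1] discuss this feedback. Donker van Heel and Shephard [6] start from discounted likelihoods instead.
- Wright–Fisher and Fleming–Viot drifts have no feedback, but their posteriors are Dirichlet mixtures whose size grows with the data [3, 12].

The closest earlier result is [20]. It represents the Hawkes process with exponential kernel as a Cox process directed by a branching process, with gamma posteriors and no feedback. Our existence theorem is a counterpart for letters in discrete time. Its tool, the subordination of a tilted stable process by a gamma variable, is due to Pitman and Yor [14, Proposition 21] and underlies Pitman's coagulation duality [13].

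**Our Contribution.** Call the parameters of PS *recency-ordered* if no prediction weights an older letter above a newer one. Fixed parameters always have this property. We prove the following.

1. Recency-ordered PS is the exact Bayes mixture of an explicit Markov drift, and each posterior is a single Dirichlet law (Theorem 4.2).
2. Among regular drifts no other one yields PS, and none does if the parameters are not recency-ordered (Theorem 4.4). The Dirichlet form is a conclusion here, not an assumption. This is a dynamic analogue of the characterization of conjugate priors by linear posterior means [5].
3. Recency-ordered PS obeys a code length bound with respect to PWSs that is attained on *every* input, and no other model obeys that bound (Theorem 4.6). For fixed $\alpha$ and $\varepsilon=0$, the price of a transition is a multiple of the Rényi divergence of order $1/(1-\alpha)$, plus a term of order $N\log(1/\alpha)$ on $N$ letters (Proposition 4.8).

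To our knowledge the second and third results have no counterpart in the work above. Section 2 fixes notation and Section 3 defines the models. Section 4 contains the proofs, Section 5 gives examples and Section 6 concludes.

## 2 Notation

**Alphabet and Distributions.** The alphabet is $\mathcal X=\{1,\dots,N\}$ with $N\ge2$. Let $\Delta$ be the simplex of distributions on $\mathcal X$ and $\Delta^\circ$ the set of strictly positive ones. We write $e_y$ for a unit vector, $\mathbf 1$ for the all-ones vector and $u=\mathbf 1/N$. Logarithms are natural. The KL divergence is $D(q\|r)$, and the Rényi divergence of order $\gamma>1$ is
$$D_\gamma(q\|r)=\frac1{\gamma-1}\log\sum_x q(x)^\gamma r(x)^{1-\gamma}.$$

**Model and Code Length.** A model MDL predicts a distribution $p_t$ from $x_{<t}$. Its code length is $\ell_{\rm MDL}(x_{1:T})=\sum_{t\le T}\log(1/p_t(x_t))$. We identify a PWS with its sequence of predictions $q_{1:T}$, allowing segments of length one, and write $\ell_q$ for its code length.

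**Dirichlet Laws.** For a positive vector $a$ let $|a|=\sum_x a(x)$ and $B(a)=\prod_x\Gamma(a(x))/\Gamma(|a|)$. Let $A_n$ be the set of positive vectors with $|a|=n$. Expectation under the Dirichlet law $\mathrm{Dir}(a)$ is written $\mathbb E_a$. It satisfies
$$\mathbb E_a\big(\theta(y)f(\theta)\big)=\frac{a(y)}{|a|}\,\mathbb E_{a+e_y}f. \tag{1}$$

**Polynomials and Kernels.** Let $\mathcal P_k$ be the polynomials on $\Delta$ of degree at most $k$. For a Markov kernel $K$ on $\Delta$ put $Kf(\theta)=\int f(\theta')K(\theta,d\theta')$. The kernel is *polynomial* if $K\mathcal P_k\subseteq\mathcal P_k$ for all $k$, as in [4].

**Special Functions.** We write $(z)_k$ for the rising factorial, $\psi=\Gamma'/\Gamma$ and $\chi(z)=z(\log z-\psi(z))$. Binet's formula gives $\chi(z)=\int_0^\infty e^{-s}g(s/z)\,ds$, where $g(v)=1/(1-e^{-v})-1/v$ increases from $1/2$ to $1$. Therefore
$$\chi\text{ is decreasing and }\tfrac12<\chi<1. \tag{2}$$

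## 3 The Models

**Probability Smoothing.** We use the model of [9]. We omit only the endpoint $\varepsilon_t=1-1/N$, at which the update ignores the letter.

**Definition 3.1.** A *schedule* consists of smoothing rates $0<\alpha_t<1$ and share factors $0\le\varepsilon_t<1-1/N$. Put
$$\delta_t=\frac{(1-\alpha_t)\varepsilon_t}{N-1},\qquad \lambda_t=1-\alpha_t-N\delta_t>0 .$$
Starting from $p_1\in\Delta^\circ$, PS predicts
$$p_{t+1}=\alpha_tp_t+\lambda_te_{x_t}+\delta_t\mathbf 1 .$$
The schedule is *recency-ordered* if $\alpha_{t+1}\lambda_t\le\lambda_{t+1}$ for all $t$.

The letter $x_s$ has weight $\lambda_s\alpha_{s+1}\cdots\alpha_t$ in $p_{t+1}$. The condition says that this weight is non-decreasing in $s$.

It is convenient to rescale predictions into counts. Define
$$c_t=\alpha_t/\lambda_t,\qquad n_t=c_t+1,\qquad \beta_t=c_{t+1}\lambda_t,\qquad b_t=c_{t+1}\delta_t,$$
none of which depends on the letters. With $a_t=c_tp_t$ the update becomes
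$$\hat a_t=a_t+e_{x_t}\in A_{n_t},\qquad a_{t+1}=\beta_t\hat a_t+b_t\mathbf 1. \tag{3}$$
The schedule is recency-ordered exactly when all $\beta_t\le1$. For fixed parameters $\beta_t=\alpha$.

**Drifting Sources.** A drifting source is a random PWS.

**Definition 3.2.** A *drift* is a sequence $K_1,K_2,\dots$ of Markov kernels on $\Delta$. Given a prior $\pi$, draw $\theta_1\sim\pi$ and $\theta_{t+1}\sim K_t(\theta_t,\cdot)$. Given the whole path, draw the letters $x_t\sim\theta_t$ independently. The *mixture* is the model that predicts the conditional law of $x_t$ given $x_{<t}$.

**Definition 3.3.** Let $n>0$, $0\le\beta\le1$ and $b\ge0$, with $\beta+b>0$. The *aging kernel* $K_{n,\beta,b}$ moves $\theta$ as follows. Draw a gamma variable $G$ with shape $n$ and scale one. Given $G$, draw independent $Y_1,\dots,Y_N\ge0$ with
$$\mathbb E\big[e^{-sY_x}\mid G\big]=(1+s)^{-b}\exp\Big(-G\,\theta(x)\big((1+s)^\beta-1\big)\Big). \tag{4}$$
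The new distribution is $\theta'=Y/\sum_xY_x$.

For $0<\beta<1$, formula (4) describes a gamma variable plus an exponentially tilted positive stable variable. For $\beta=1$ and $\beta=0$ the second summand is $G\theta(x)$ and $0$, respectively. In all cases $\sum_xY_x>0$ almost surely.

**The Price of a Competitor.** For $q\in\Delta^\circ$ define the potential
$$V_a(q)=\log B(a)-\sum_x a(x)\log q(x).$$

**Definition 3.4.** The *price* of a PWS $q_{1:T}$ with strictly positive predictions is
$$\mathcal R(q_{1:T})=V_{a_1}(q_1)+\sum_{t<T}\rho_t(q_t,q_{t+1})+\tau_T(q_T),$$
where
$$\rho_t(q,r)=\sup_{a\in A_{n_t}}\big[V_{\beta_ta+b_t\mathbf 1}(r)-V_a(q)\big],\qquad \tau_t(q)=\sup_{a\in A_{n_t}}\big[-V_a(q)\big].$$

The suprema are finite, because $\log\Gamma(\beta z+b)-\log\Gamma(z)$ and $-\log\Gamma(z)$ are bounded above on $(0,n]$. The price depends on the PS parameters and on the competitor, but not on the input.

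## 4 Analysis

**Outline.** By (3), a PS step first counts a letter and then ages the counts. Counting is a Bayes update of a Dirichlet law. We show that aging is a Markov transition, which gives the mixture. For the converse we recover the moments of an unknown drift one degree at a time. Finally, we replace the progress inequality of [9] by an identity for the potential $V$, and we find for each input a competitor against which nothing is lost.

**Aging as a Transition.** The key point of the next lemma is that one kernel serves all count vectors with the same total.

**Lemma 4.1 (Aging).** *Let $K=K_{n,\beta,b}$.*

(a) *If $\theta\sim\mathrm{Dir}(a)$ with $a\in A_n$, then $\theta'\sim\mathrm{Dir}(\beta a+b\mathbf 1)$.*

(b) *The kernel $K$ is polynomial.*

**Proof.** *Dirichlet laws.* The variables $G\theta(x)$ are independent gamma variables with shapes $a(x)$. Averaging (4) gives
$$\mathbb E\,e^{-\sum_xs_xY_x}=\prod_x(1+s_x)^{-b}\big((1+s_x)^\beta\big)^{-a(x)} .$$
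So the $Y_x$ are independent gamma variables with shapes $\beta a(x)+b$. Normalizing them proves (a).

*Polynomials.* For a multi-index $m$ of degree $k\ge1$,
$$\prod_x\theta'(x)^{m_x}=\frac1{(k-1)!}\int_0^\infty s^{k-1}\prod_xY_x^{m_x}e^{-sY_x}\,ds .$$
Differentiating (4) shows that $\mathbb E[Y_x^{m_x}e^{-sY_x}\mid G]$ is the exponential factor in (4) times a polynomial in $\theta(x)$ of degree at most $m_x$. Its coefficients are non-negative, since $(1+s)^{-b}$ and the derivative of $(1+s)^\beta$ are completely monotone.

The product over $x$ of the exponential factors does not depend on $\theta$, because $\sum_x\theta(x)=1$. We may therefore integrate over $G$ and $s$ coefficient by coefficient. The resulting coefficients are finite, since the total is at most one at $\theta=u$. This proves (b). □

**Theorem 4.2 (PS Is a Bayes Mixture).** *For a recency-ordered schedule, take the prior $\mathrm{Dir}(c_1p_1)$ and the drift $K_t^*=K_{n_t,\beta_t,b_t}$. Then $\theta_t$ given $x_{<t}$ has law $\mathrm{Dir}(c_tp_t)$, and the mixture is PS. On this source PS is the unique model of least expected code length, and its expected redundancy is*
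$$\mathbb E[\ell_{\rm PS}-\ell_\theta]=\sum_{t\le T}\frac1{c_t}\,\mathbb E\Big[N-1+\chi(c_t)-\sum_y\chi(a_t(y))\Big]\le\sum_{t\le T}\frac{N-1}{2c_t}.$$

**Proof.** *Posteriors.* Suppose that $\theta_t$ given $x_{<t}$ has law $\mathrm{Dir}(a_t)$, which is true for $t=1$. The mixture then predicts $a_t/c_t=p_t$. By (1), the law of $\theta_t$ given $x_{1:t}$ is $\mathrm{Dir}(\hat a_t)$. The transition ignores the letters, so Lemma 4.1 and (3) show that $\theta_{t+1}$ given $x_{1:t}$ has law $\mathrm{Dir}(a_{t+1})$.

*Optimality.* The letters have law $e^{-\ell_{\rm PS}}$, which has full support. Hence $\mathbb E[\ell_{\rm MDL}-\ell_{\rm PS}]$ is a KL divergence, and it vanishes only if MDL and PS agree up to step $T$.

*Redundancy.* By (1), the conditional expected redundancy in step $t$ is
$$\sum_yp_t(y)\big[\psi(a_t(y)+1)-\psi(c_t+1)-\log p_t(y)\big].$$
The identity $z(\psi(z+1)-\log z)=1-\chi(z)$ turns this into the stated expression. For the bound, (2) gives $\chi(a_t(1))\ge\chi(c_t)$ and $\chi(a_t(y))>1/2$ for the other letters. □

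**The Converse.** Aging can be defined on polynomials even when $\beta>1$.

**Lemma 4.3 (Aging on Polynomials).** *Let $n,\beta>0$, $b\ge0$ and $n'=\beta n+Nb$.*

(a) *The map that sends $f$ to the function $a\mapsto\mathbb E_af$ is a bijection from $\mathcal P_k$ to the polynomials on $A_n$ of degree at most $k$.*

(b) *There is a unique linear operator $L$ on polynomials with $\mathbb E_a(Lf)=\mathbb E_{\beta a+b\mathbf 1}f$ for all $a\in A_n$. It maps $\mathcal P_k$ onto itself, and $\beta^k(n)_k/(n')_k$ is one of its eigenvalues.*

**Proof.** Use the first $N-1$ coordinates on both $\Delta$ and $A_n$. A monomial $\theta^m$ of degree $k$ in these coordinates has
$$\mathbb E_a\theta^m=\frac{\prod_x(a(x))_{m_x}}{(n)_k}=\frac{a^m}{(n)_k}+\text{terms of lower degree}.$$
The map in (a) is thus triangular with non-zero diagonal. Similarly, $\mathbb E_{\beta a+b\mathbf 1}\theta^m$ has leading term $\beta^ka^m/(n')_k$. By (a), $L$ exists and is unique, and
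$$L\theta^m=\beta^k\frac{(n)_k}{(n')_k}\,\theta^m+\text{terms of lower degree}.\qquad\square$$

**Theorem 4.4 (Uniqueness and Necessity).** *Fix a schedule and a non-empty relatively open set $O\subseteq\Delta^\circ$. Let $K_1,K_2,\dots$ be a drift such that, for every $p_1\in O$, some prior makes the mixture equal to PS started at $p_1$. Let $\mathcal M_t$ be the set of laws of $\theta_t$ given $x_{<t}$, over all these priors and all histories. Assume that the drift is regular in one of two senses:*

(R1) *Every $K_t$ is polynomial.*

(R2) *Every $\mathcal M_t$ is boundedly complete. That is, a bounded measurable function with integral zero under every $\mu\in\mathcal M_t$ vanishes almost everywhere under every such $\mu$.*

*Then the schedule is recency-ordered, the priors are $\mathrm{Dir}(c_1p_1)$, and $K_t(\theta,\cdot)=K_t^*(\theta,\cdot)$. The last equality holds for all $\theta$ under* (R1) *and for Lebesgue-almost all $\theta$ under* (R2).

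*If the parameters are fixed and all $K_t$ equal one polynomial kernel, a single initial distribution may replace $O$.*

**Proof.** Let $L_t$ be the operator of Lemma 4.3 for $(n_t,\beta_t,b_t)$. The mean of each $\mu\in\mathcal M_t$ is the corresponding PS prediction. For fixed $t$ these means contain a relatively open set, namely the image of $O$ under any one history.

*Recovering the moments.* We prove by induction on $k$, for all $t$ simultaneously, that
$$\mu(f)=\mathbb E_{c_tp}f\qquad\text{for all }f\in\mathcal P_k\text{ and all }\mu\in\mathcal M_t\text{ with mean }p. \tag{5}$$
The case $k=0$ is trivial. Assume (5) for $k$, take $f\in\mathcal P_k$ and put $a=c_tp$. Let $\mu'\in\mathcal M_{t+1}$ be the successor of $\mu$ after the letter $y$. Then
$$\mu\big(\theta(y)K_tf\big)\overset{\text{(a)}}=p(y)\,\mu'(f)\overset{\text{(b)}}=p(y)\,\mathbb E_{a+e_y}(L_tf)\overset{\text{(c)}}=\mathbb E_a\big(\theta(y)L_tf\big). \tag{6}$$
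The steps use

(a) Bayes' rule,

(b) the hypothesis (5) at time $t+1$, the recursion (3) and the definition of $L_t$, and

(c) identity (1).

Sum (6) over $y$ and apply (5) to $L_tf\in\mathcal P_k$. This gives
$$\mu(K_tf-L_tf)=0\qquad\text{for all }\mu\in\mathcal M_t .$$
Under (R2) it follows that $K_tf=L_tf$ almost everywhere for each $\mu$. Under (R1) the difference lies in $\mathcal P_k$, so (5) shows that $\mathbb E_a(K_tf-L_tf)$ vanishes on a relatively open subset of $A_{c_t}$. Lemma 4.3(a) then gives $K_tf=L_tf$ everywhere.

In both cases we may replace $K_t$ by $L_t$ on the left of (6). Since $L_t$ maps onto $\mathcal P_k$, we obtain $\mu(\theta(y)h)=\mathbb E_a(\theta(y)h)$ for all $h\in\mathcal P_k$ and all $y$. These products span $\mathcal P_{k+1}$, which completes the induction.

Moments determine a law on $\Delta$. Hence every $\mu\in\mathcal M_t$ is $\mathrm{Dir}(c_tp)$, and its null sets are the Lebesgue null sets.

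*Necessity.* Since $K_t$ is Markov and $L_tf$ is continuous, $\sup|L_tf|\le\sup|f|$ for every polynomial $f$. So the eigenvalues of $L_t$ are at most one:
$$\beta_t^k\,\frac{(n_t)_k}{(c_{t+1})_k}\le1\qquad\text{for all }k .$$
The fraction is asymptotic to a positive constant times a power of $k$. Therefore $\beta_t\le1$.

*Uniqueness.* The kernel $K_t^*$ is now defined, and by Lemma 4.1 it acts on polynomials as $L_t$. So $K_t(\theta,\cdot)$ and $K_t^*(\theta,\cdot)$ have the same moments for all $\theta$ under (R1). Under (R2) they do so outside a countable union of null sets.

*A single initial distribution.* Replace each $\mathcal M_t$ by $\bigcup_s\mathcal M_s$. Openness was needed only to show that no non-zero polynomial vanishes on the set $R$ of means. Suppose one does, and let $f$ be such a polynomial of least degree $d$.

Each update $U_yp=\alpha p+\lambda e_y+\delta\mathbf 1$ maps $R$ into itself. Thus $f\circ U_y-\alpha^df$ vanishes on $R$ and has degree less than $d$, so it is zero. Consequently $f\circ U_y$ does not depend on $y$, and $f$ is invariant under all translations by $\lambda(e_y-e_z)$. A polynomial on the hyperplane of $\Delta$ with these periods is constant. Since $f$ vanishes on $R$, it is zero, a contradiction. □

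**An Exact Progress Invariant.** We now turn from random to arbitrary inputs.

**Lemma 4.5 (Exact Progress).** *Let $q,r\in\Delta^\circ$.*

(a) *For every positive vector $a$ and every letter $y$,*
$$\log\frac{|a|}{a(y)}-\log\frac1{q(y)}=V_a(q)-V_{a+e_y}(q).$$

(b) *Let $\beta_t\le1$, $a\in A_{n_t}$ and $a'=\beta_ta+b_t\mathbf 1$. Then $V_{a'}(r)-V_a(q)\le\rho_t(q,r)$, with equality if and only if*
$$q(x)\propto\exp\big(\psi(a(x))+\beta_t[\log r(x)-\psi(a'(x))]\big).$$

(c) *For $a\in A_{n_t}$ we have $-V_a(q)\le\tau_t(q)$, with equality if and only if $q(x)\propto\exp\psi(a(x))$.*

**Proof.** Part (a) follows from $B(a+e_y)/B(a)=a(y)/|a|$. The inequalities in (b) and (c) hold by definition, so only the cases of equality remain. We drop the index $t$.

On $A_n$ both $|a|$ and $|a'|$ are constant. Up to a constant, $V_{a'}(r)-V_a(q)$ therefore equals
$$\sum_x\Big[\log\Gamma(\beta a(x)+b)-\log\Gamma(a(x))+a(x)\big(\log q(x)-\beta\log r(x)\big)\Big].$$
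This is concave in $a$, because $\beta\le1$ implies
$$\beta^2\psi'(\beta z+b)=\sum_{j\ge0}\frac{\beta^2}{(\beta z+b+j)^2}\le\sum_{j\ge0}\frac1{(z+j)^2}=\psi'(z).$$
Hence $a$ maximizes it on $A_n$ if and only if all partial derivatives at $a$ are equal. That is the condition in (b). Part (c) follows in the same way from the concavity of $-\log\Gamma$. □

**Theorem 4.6 (Exact Code Length).** *For a recency-ordered schedule and every sequence $x_{1:T}$,*
$$\ell_{\rm PS}(x_{1:T})=\min_{q_{1:T}\in(\Delta^\circ)^T}\big[\ell_q(x_{1:T})+\mathcal R(q_{1:T})\big]. \tag{7}$$
*The minimizer is unique and is given by the backward recursion*
$$q_T^*(x)\propto e^{\psi(\hat a_T(x))},\qquad q_t^*(x)\propto e^{\psi(\hat a_t(x))}\Big(\frac{q^*_{t+1}(x)}{e^{\psi(a_{t+1}(x))}}\Big)^{\beta_t}. \tag{8}$$
*Moreover, every model satisfies*
$$\max_{x_{1:T}}\ \sup_{q_{1:T}}\big[\ell_{\rm MDL}(x_{1:T})-\ell_q(x_{1:T})-\mathcal R(q_{1:T})\big]\ge0,$$
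*with equality if and only if it agrees with PS up to step $T$.*

**Proof.** *The identity.* Sum Lemma 4.5(a) over $t$ and regroup the terms:
$$\ell_{\rm PS}-\ell_q=V_{a_1}(q_1)+\sum_{t<T}\big[V_{a_{t+1}}(q_{t+1})-V_{\hat a_t}(q_t)\big]-V_{\hat a_T}(q_T).$$
By (3) and Lemma 4.5(b) and (c), the right side is at most $\mathcal R(q_{1:T})$. Equality holds exactly when it holds in each term. These conditions are (8), which has exactly one solution.

*Minimax optimality.* By (7), the displayed maximum equals $\max_{x_{1:T}}[\ell_{\rm MDL}-\ell_{\rm PS}]$. Both $e^{-\ell_{\rm MDL}}$ and $e^{-\ell_{\rm PS}}$ sum to one over $\mathcal X^T$. So the maximum is non-negative, and it is zero only if the two laws coincide. □

The last step is Shtarkov's equalizer argument [16]. The next corollary connects the two optimality theorems.

**Corollary 4.7 (Hindsight).** *For the source of Theorem 4.2 and any letters $y,z$,*
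$$\log\frac{q_t^*(y)}{q_t^*(z)}=\mathbb E\Big[\log\frac{\theta_t(y)}{\theta_t(z)}\ \Big|\ x_{1:T}\Big].$$
*So these posterior means can be computed for all $t$ with $O(NT)$ operations, counting $\psi$, $\exp$ and $\log$ as single operations.*

**Proof.** Let $\omega(\theta)=\log(\theta(y)/\theta(z))$ and let $m_t$ denote the right side. Since $\mathbb E_a\omega=\psi(a(y))-\psi(a(z))$, the claim holds for $t=T$.

For $t<T$, let $f(\theta')$ be the probability of $x_{t+1:T}$ given $\theta_{t+1}=\theta'$. Lemma 4.1 gives
$$\log\mathbb E_a(K_t^*f)=\log\mathbb E_{\beta_ta+b_t\mathbf 1}f\qquad\text{on }A_{n_t}.$$
Differentiate at $a=\hat a_t$ in the direction $e_y-e_z$. This is permitted because $f$ is bounded and the Dirichlet laws form an exponential family. The result is
$$m_t-\mathbb E_{\hat a_t}\omega=\beta_t\big(m_{t+1}-\mathbb E_{a_{t+1}}\omega\big),$$
which is the recursion (8) in log-odds. □

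**The Size of the Price.** For fixed parameters the price can be expressed through familiar divergences.

**Proposition 4.8 (Rényi Form).** *Let the parameters be fixed and put $\gamma=1/(1-\alpha)$. Then*
$$\rho(q,r)\le\alpha n\,D_\gamma(q\|r)+Nb\,D(u\|r)+N\log\frac1\alpha .$$
*If $\varepsilon=0$, then*
$$\frac{N-1}2\log\frac1\alpha\ \le\ \rho(q,r)-\frac\alpha{1-\alpha}D_\gamma(q\|r)\ \le\ N\log\frac1\alpha .$$

**Proof.** *Splitting the potential.* Let $S(z)=\log\Gamma(z)-z\log z+z$. For $a=np$ with $p\in\Delta^\circ$,
$$V_a(q)=nD(p\|q)+\sum_xS(a(x))-S(n). \tag{9}$$
We have $S'(z)=-\chi(z)/z$, so $S$ is decreasing. By (2), the function
$$w(z)=S(\alpha z)-S(z)=\int_\alpha^1\chi(vz)\,\frac{dv}v$$
is decreasing and lies between $\frac12\log\frac1\alpha$ and $\log\frac1\alpha$.

*Maximization.* Gibbs' inequality gives the variational formula (compare [18])
$$\max_p\big[\alpha D(p\|r)-D(p\|q)\big]=(1-\alpha)\max_p\sum_xp(x)\log\frac{q(x)^\gamma r(x)^{1-\gamma}}{p(x)}=\alpha D_\gamma(q\|r). \tag{10}$$
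The maximum is attained at the strictly positive distribution $p\propto q^\gamma r^{1-\gamma}$.

*Upper bound.* The vector $a'=\alpha np+Nbu$ has total $c<n$. Apply (9) to $a'$, and use the convexity of $D(\cdot\|r)$ and the monotonicity of $S$:
$$V_{a'}(r)\le\alpha nD(p\|r)+NbD(u\|r)+\sum_xS(\alpha a(x))-S(n).$$
Subtract (9), then use (10) and $w\le\log\frac1\alpha$.

*The case $\varepsilon=0$.* Here $b=0$ and $\alpha n=\alpha/(1-\alpha)$, which gives the stated upper bound. By (9),
$$V_{\alpha a}(r)-V_a(q)=n\big[\alpha D(p\|r)-D(p\|q)\big]+\sum_xw(a(x))-w(n).$$
Choose the maximizer in (10). The lower bound follows from $w(a(1))\ge w(n)$ and $w(a(x))\ge\frac12\log\frac1\alpha$ for the other letters. □

**Discussion.** Identity (7) is a redundancy bound of the same kind as the main theorem of [9], with a cost for each step and a cost for each move of the competitor. It differs in three ways.

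First, it has no slack. Once the competitor is optimized, no valid bound for PS gives a smaller value on any input, and no other model satisfies (7) even as an upper bound. The equality concerns the best competitor for each input. For any other competitor the bound is strict.

Second, the exact cost of a move is not an $L_1$ distance. For $\varepsilon=0$ it is a Rényi divergence whose order is the window length $1/(1-\alpha)$, up to the per-step term in Proposition 4.8. It is quadratic in small moves, and it is asymmetric, since it is largest when the competitor sharply lowers a probability.

Third, the competitor that attains the bound has a statistical meaning. By Corollary 4.7, it is the hindsight estimate of the hidden source in log-odds.

**Extensions.** The proofs of Theorems 4.2 and 4.6 use only the recursion (3), with $0\le\beta_t\le1$, $b_t\ge0$ and $\beta_t+b_t>0$. They therefore apply to any model that ages real-valued counts affinely on a fixed timetable.

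## 5 Examples

**Fixed Parameters.** The drift is time-homogeneous, and Lemma 4.3 gives
$$\mathbb E[\theta_{t+1}\mid\theta_t]=(1-N\delta)\theta_t+N\delta\,u .$$
The share factor thus expresses a belief that the source reverts to the uniform distribution.

For $\varepsilon=0$ the drift is a martingale. By [14], one step draws a Pitman–Yor process with discount $\alpha$, concentration $\alpha/(1-\alpha)$ and base distribution $\theta_t$. The operator $L$ multiplies $\theta(x)(1-\theta(x))$ by $\alpha(2-\alpha)$, so the conditional variance of $\theta_{t+1}(x)$ is $(1-\alpha)^2\theta_t(x)(1-\theta_t(x))$.

The most common random PWS keeps its distribution with a fixed probability and otherwise redraws it from a fixed law. That kernel is polynomial and has the same eigenvalue in every positive degree. The aging kernel has eigenvalue $\alpha^k(c+k)/c$ in degree $k$, which is positive and tends to zero. By Theorem 4.4, no such switching source has PS with fixed parameters as its mixture.

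**Varying Parameters.** For $\varepsilon_t=0$, a schedule is recency-ordered if and only if
$$\frac1{1-\alpha_{t+1}}\le\frac1{1-\alpha_t}+1 .$$
So the window may grow by at most one letter per step. Equality for all $t$ corresponds to a stationary source with a Dirichlet prior. A schedule that enlarges the window from 16 to 32 in one step is not the mixture of any regular drift in the sense of Theorem 4.4.

The inequality remains sufficient when $\varepsilon_t$ is non-increasing. The schedule in the appendix of [9] satisfies it from some step on, since the increments of its window tend to zero.

**Aged Counts.** The three KT variants in the experiments of [9], taken with real-valued counts and an unaged pseudo-count of $1/2$, follow (3) with $a_1=\frac12\mathbf 1$ and $b_t=(1-\beta_t)/2$.

| Model | $\beta_t$ | Source for which it is the mixture |
|---|---|---|
| Discounting (KT-CS) | $0.98$ | A small aging step after every letter |
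| Halving (KT-H) | $1/2$ at halvings, otherwise $1$ | Stationary segments joined by aging steps with inverse Gaussian and gamma variables |
| Resetting (KT-R) | $0$ at resets, otherwise $1$ | Independent stationary segments |

Each of them also satisfies (7) with its own price. The experimental comparison of these models with PS is thus a comparison of Bayes mixtures from one family.

## 6 Conclusion

Recency-ordered PS solves two coding problems exactly. It is the Bayes mixture of an explicit drifting source that receives no feedback from the letters, and it is the unique minimax model against PWSs under an explicit price for transitions. Among regular drifts the source is unique, and recency ordering is necessary for its existence.

We make no claim about drifts that satisfy neither (R1) nor (R2). It also remains open whether the average of two PS models with different rates is exactly minimax for a natural price that is a sum over transitions.
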